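# A Short Convergence Proof for Distributed Training of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the convergence theorem of Scardapane, Spinelli, and Di Lorenzo for the distributed training of graph convolutional networks. After recalling their algorithm, we derive three one-step inequalities: one for the disagreement among agents, one for the loss, and one for the squared gradient norm. Summing them yields convergence for both constant and diminishing step-sizes, with the original assumptions and the original asymptotic constants. The third inequality bounds the squared gradient at every iterate by the tail of a convergent series, which replaces the usual argument by contradiction. No lemma on scalar sequences is needed.

**Index Terms:** Distributed optimization, consensus, nonconvex optimization, graph convolutional networks.

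## I. Introduction

In many learning problems, the data points are linked by a graph and stored by agents that have no central coordinator. A graph convolutional network (GCN) [1] exploits the links by mixing the features of neighboring points. As a consequence, the loss of each agent depends on parameters held by the others.

Scardapane, Spinelli, and Di Lorenzo [2] proposed to train such a model by alternating a gradient step with local averaging. Their main result [2, Theorem 2] guarantees consensus and stationarity, up to $O(\eta)$ for a constant step-size $\eta$, and exactly in the limit for diminishing step-sizes. In this paper, we show that the theorem follows from one linear recursion and three telescoping sums.

### Related works

*Distributed optimization:* The proof in [2] unrolls the consensus recursion and inserts the result into a descent inequality. The resulting single and double convolutions are handled by a two-part lemma on sequences, stated without proof. For diminishing step-sizes, this makes the gradient vanish along a subsequence. The passage to the whole sequence is omitted, with a pointer to [3].

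Zeng and Yin [4] analyze a related recursion through a penalized objective, for separable losses and constant or polynomially decaying step-sizes. Nonseparable losses are treated in [5], for a different algorithm based on gradient tracking. Pairing a descent inequality with a recursion for the squared disagreement is standard in complexity analyses, e.g., [6], and we borrow this device.

*Convergence of the whole gradient sequence:* The classical argument of Bertsekas and Tsitsiklis [7] supposes that the gradient norm crosses an interval infinitely often, and derives a contradiction from the cost of each crossing. The simplest version we know is Orabona's [8]. Arguments of this kind underlie the unified theorem of [9] and remain in current use [10].

The closest idea to ours is due to Bottou [11], who controls the increments of the squared gradient norm; see also [12, Corollary 4.12]. Those proofs expand the squared norm to second order, and so assume more smoothness than [2] provides. These works all allow stochastic gradients, whereas our comparison concerns the deterministic case.

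### Contributions of the paper

Our proof is simpler in two respects.

1. The crossing argument is replaced by the one-line estimate (12). It carries out Bottou's idea with the inequality $\|u\|^2-\|u'\|^2\le 2\langle u,u-u'\rangle$ in place of a Taylor expansion, so a Lipschitz gradient suffices. Its right-hand side contains only terms that the descent analysis has already shown to be summable. No thresholds, crossing times, or case distinctions remain.
2. The consensus recursion is never unrolled, so the convolutions and the lemma on sequences disappear. One bound, (13), serves both step-size rules.

The only tools are the descent lemma, the Cauchy–Schwarz inequality, and convexity of the square.

*Organization of the paper:* Sec. II recalls the model. Sec. III states the algorithm, the assumptions, and the theorem, and Sec. IV concludes. The entire proof is in Appendix A. Appendix B, on which the proof does not depend, gives two examples that settle how the statement in [2] must be read.

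*A note on indexing:* Iteration indices $t,n,s$ are written as subscripts, and $k,z$ denote agents. Norms are Euclidean for vectors and spectral for matrices. Our $\mathbf w_t$, $\mathbf x_t$, and $c$ are the $\overline{\mathbf w}^t$, $\overline{\mathbf w}^t_{\mathcal S}$, and $c_L$ of [2].

## II. Graph Convolutional Networks

Let $\mathbf D$ be a weighted adjacency matrix of the data graph, and let the rows of $\mathbf X$ hold the node features. A graph convolutional layer computes $\phi(\mathbf D\mathbf X\boldsymbol\Theta)$, where $\boldsymbol\Theta$ is trainable and $\phi$ acts entrywise. A GCN composes several layers, and is trained by minimizing an average loss over the labeled nodes. The architecture enters the analysis only through Assumption B below.

## III. Distributed Graph Convolutional Networks

### A. Problem setup

The nodes are divided among $m$ agents, each with its own copy of the $p$ trainable parameters. Let $\mathbf w\in\mathbb R^{mp}$ stack the copies, and let $L(\mathbf w)$ be the training loss, which need not be separable across agents. The goal is to minimize $L$ over the subspace $\mathcal S$ on which all copies agree. The orthogonal projector onto $\mathcal S$ is

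$$\boldsymbol\Pi=\tfrac1m\mathbf 1\mathbf 1^T\otimes\mathbf I_p .$$

A point $\mathbf x\in\mathcal S$ is a *stationary solution* if $\boldsymbol\Pi\nabla L(\mathbf x)=\mathbf 0$.

### B. Distributed GCN training

From an arbitrary $\mathbf w_0$, Algorithm 1 of [2] computes

$$\mathbf w_{t+1}=\mathbf M\big(\mathbf w_t-\eta_t\nabla L(\mathbf w_t)\big),\qquad \mathbf M=\mathbf C\otimes\mathbf I_p. \tag{1}$$

*Assumption A [On the combination matrix]:*

- **(A1)** $\mathbf C\in\mathbb R^{m\times m}$ is symmetric and $\mathbf C\mathbf 1=\mathbf 1$.
- **(A2)** The spectral radius of $\mathbf C-\frac1m\mathbf 1\mathbf 1^T$ is at most $1-\gamma$, for some $\gamma\in(0,1]$.
- **(A3)** $C_{kz}=0$ whenever agents $k$ and $z$ are not linked.

Condition (A3) makes the averaging step local, and plays no role in the proof.

### C. Convergence analysis

*Assumption B [On the objective function]:*

- **(B1)** $L$ is differentiable, possibly nonconvex, and $\nabla L$ is $c$-Lipschitz.
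- **(B2)** $\|\nabla L(\mathbf w)\|\le G$ for every $\mathbf w$.
- **(B3)** $L(\mathbf w)\to\infty$ as $\|\mathbf w\|\to\infty$.

*Assumption C [On the step-size]:* One of the following holds.

- **(C1)** $\eta_t=\eta>0$ for every $t$.
- **(C2)** $\eta_t>0$, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.

The network average, the disagreement, and the stationarity measures are

$$\mathbf x_t=\boldsymbol\Pi\mathbf w_t,\qquad e_t=\|\mathbf w_t-\mathbf x_t\|,\qquad g_t=\|\boldsymbol\Pi\nabla L(\mathbf x_t)\|^2,\qquad g_t^{\rm best}=\min_{1\le n\le t}g_n .$$

By continuity and (B3), $L_*=\inf L$ is finite. We set

$$V=L(\mathbf x_0)-L_*+\frac c2e_0^2,\qquad K=cG^2\Big(\frac1\gamma+\frac12\Big).$$

**Theorem 1** ([2, Theorem 2]). *Under Assumptions A and B, the iterates of (1) have the following properties.*

**(a)** `[Consensus]` *If (C1) holds, then*

$$\limsup_{t\to\infty}e_t\le \frac{G\eta}{\gamma}. \tag{2}$$

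*If (C2) holds, then*

$$\lim_{t\to\infty}e_t=0. \tag{3}$$

**(b)** `[Convergence]` *If (C1) holds, then for every $t\ge1$,*

$$g_t^{\rm best}\le K\eta+\frac{V+K\eta^2}{\eta\,t}. \tag{4}$$

*Thus the nonincreasing sequence $g_t^{\rm best}$ reaches the level $K\eta=O(\eta)$ at rate $O(1/(t+1))$. If (C2) holds, then*

$$\lim_{t\to\infty}g_t=0. \tag{5}$$

*In this case $\{\mathbf x_t\}$ is bounded and converges to the set of stationary solutions.*

*Proof.* The proof is given in Appendix A. ∎

The levels $G\eta/\gamma$ and $K\eta$ are exactly those obtained in the appendix of [2]. As there, the step-size need not be small.

**A note on the statement.** In three places we have worded the theorem as the proof in [2] intends it.

- The bound (2) is printed there with $\lim$, although the limit need not exist.
- The hypothesis for (5) is printed as (B2), a misprint for (C2).
- Equation (5) is paraphrased there as convergence to a stationary solution. This must mean convergence to the stationary *set*.

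Appendix B shows that each of the three literal readings is false, so nothing is lost. If the stationary solutions are isolated, then under (C2) the sequence $\{\mathbf x_t\}$ does converge to one of them. Indeed, it is then a bounded sequence with finitely many limit points and with steps $\|\mathbf x_{t+1}-\mathbf x_t\|\le G\eta_t\to0$.

## IV. Conclusions and Future Work

We have reduced the convergence theorem of [2] to one-step estimates and their sums. The main observation is that the two quantities that govern the change of the loss also bound the decrease of the squared gradient norm. Convergence of the whole gradient sequence therefore costs one additional inequality. A natural next step is to seek an equally short treatment of stochastic gradients and time-varying networks.

## Appendix A: Proof of Theorem 1

Let $\mathbf u_t=\boldsymbol\Pi\nabla L(\mathbf x_t)$ and $\mathbf v_t=\boldsymbol\Pi\nabla L(\mathbf w_t)$, so that $g_t=\|\mathbf u_t\|^2$. By (B1) and (B2),

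$$\|\mathbf u_t\|\le G,\qquad \|\mathbf v_t\|\le G,\qquad \|\mathbf u_t-\mathbf v_t\|\le c\,e_t. \tag{6}$$

By (A1) and (A2), we have $\boldsymbol\Pi\mathbf M=\mathbf M\boldsymbol\Pi=\boldsymbol\Pi$ and $\|\mathbf M-\boldsymbol\Pi\|\le1-\gamma$. Hence (1) splits into

$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf v_t, \tag{7}$$

$$\mathbf w_{t+1}-\mathbf x_{t+1}=(\mathbf M-\boldsymbol\Pi)\big(\mathbf w_t-\mathbf x_t-\eta_t\nabla L(\mathbf w_t)\big). \tag{8}$$

**Point (a):** Taking norms in (8) gives

$$e_{t+1}\le(1-\gamma)e_t+G\eta_t. \tag{9}$$

Suppose that $\eta_t\le\bar\eta$ for all large $t$. For those $t$,

$$e_{t+1}-G\bar\eta/\gamma\le(1-\gamma)\big(e_t-G\bar\eta/\gamma\big),$$

so $\limsup_t e_t\le G\bar\eta/\gamma$. Under (C1), the choice $\bar\eta=\eta$ gives (2). Under (C2), every $\bar\eta>0$ is admissible, which gives (3).

**Point (b):** Put $\delta_t=cG\eta_te_t$. By (6), we have $\eta_t\|\mathbf u_t\|\,\|\mathbf u_t-\mathbf v_t\|\le\delta_t$. We derive three inequalities.

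*Disagreement.* The right-hand side of (9) is a convex combination of $e_t$ and $G\eta_t/\gamma$. Therefore $e_{t+1}^2\le(1-\gamma)e_t^2+G^2\eta_t^2/\gamma$. Together with $2ab\le a^2+b^2$, this yields

$$\delta_t\le\frac c2\Big(\gamma e_t^2+\frac{G^2\eta_t^2}{\gamma}\Big)\le\frac c2\big(e_t^2-e_{t+1}^2\big)+\frac{cG^2}{\gamma}\eta_t^2. \tag{10}$$

*Loss.* Integrating (B1) along a segment gives the descent lemma, $L(\mathbf x+\mathbf d)\le L(\mathbf x)+\langle\nabla L(\mathbf x),\mathbf d\rangle+\frac c2\|\mathbf d\|^2$. We apply it to (7). Since $\mathbf v_t\in\mathcal S$,

$$L(\mathbf x_{t+1})-L(\mathbf x_t)\le-\eta_t\langle\mathbf u_t,\mathbf v_t\rangle+\frac{cG^2}2\eta_t^2\le-\eta_tg_t+\delta_t+\frac{cG^2}2\eta_t^2. \tag{11}$$

*Gradient.* By (B1) and (7), we have $\|\mathbf u_t-\mathbf u_{t+1}\|\le c\eta_t\|\mathbf v_t\|$. Hence

$$g_t-g_{t+1}\le2\langle\mathbf u_t,\mathbf u_t-\mathbf u_{t+1}\rangle\le2c\eta_t\|\mathbf u_t\|\,\|\mathbf v_t\|\le2c\,(\eta_tg_t+\delta_t). \tag{12}$$

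It remains to sum. Inserting (10) into (11) and telescoping, we get

$$\big(L(\mathbf x_{t+1})-L_*\big)+\sum_{n=0}^t\eta_ng_n\le V+K\sum_{n=0}^t\eta_n^2. \tag{13}$$

Under (C1), this implies $t\eta\,g_t^{\rm best}\le V+K\eta^2(t+1)$, which is (4).

Under (C2), we have $\sum_n\delta_n<\infty$ by (10) and $\sum_n\eta_ng_n<\infty$ by (13). Since $\sum_n\eta_n=\infty$, it follows that $\liminf_s g_s=0$. Sum (12) from $t$ to $s-1$, and let $s\to\infty$ along a subsequence on which $g_s\to0$. The result is

$$g_t\le2c\sum_{n=t}^\infty(\eta_ng_n+\delta_n)\qquad\text{for every }t. \tag{14}$$

The right-hand side is the tail of a convergent series, which proves (5).

Finally, (13) bounds $L(\mathbf x_t)$ from above, so $\{\mathbf x_t\}$ is bounded by (B3). By (5) and the continuity of $\nabla L$, all its limit points are stationary solutions. Its distance from the stationary set therefore tends to zero. ∎

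## Appendix B: Two Examples on the Wording of the Theorem

Both examples use the fact that a smooth function equal to the Euclidean norm outside a ball satisfies (B1)–(B3).

**Example 1** *(under (C1), $e_t$ need not converge and $g_t$ need not vanish).* Take $m=2$, $p=1$, $\eta=1$, and $\mathbf C=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. In orthonormal coordinates whose first axis is $\mathcal S$, we have $\mathbf M=\operatorname{diag}(1,\frac12)$. Choose a smooth nonconvex $L$, equal to the norm outside a large ball, with

$$\nabla L(0,0)=(-1,-2),\qquad \nabla L(1,1)=(1,1).$$

From $\mathbf w_0=(0,0)$, the iterates alternate between $(0,0)$ and $(1,1)$. Thus $e_t$ alternates between $0$ and $1$, and $g_t=1$ for all even $t$.

**Example 2** *(under (C2), $\mathbf x_t$ need not converge to a point).* We discretize the "Mexican hat" gradient flow of [13] by a standard shadowing argument, cf. [14].

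In polar coordinates, let $\varphi(r)=1/(1-r^2)$ and $b(r)=r^2\varphi'^2/(1+r^2\varphi'^2)$. Set

$$f=e^{-\varphi}\big(1-b\sin(\theta-\varphi)\big)\quad\text{for }\tfrac12\le r<1,\qquad f=0\quad\text{for }1\le r\le2.$$

This function is smooth across $r=1$. Extend it smoothly to the plane, with $f=r$ for $r\ge3$. On the spiral $\theta=\varphi(r)$, the flow $\dot{\boldsymbol\xi}=-\nabla f(\boldsymbol\xi)$ reads

$$\dot r=e^{-\varphi}\varphi'(1-b)>0,\qquad \dot\theta=e^{-\varphi}b/r^2=\varphi'\dot r.$$

Hence a trajectory $\boldsymbol\xi$ started on the spiral stays on it, and accumulates at every point of the unit circle.

Let $c$ and $G$ now denote a Lipschitz constant and a bound for $\nabla f$. Define

$$\eta_t=\frac1{3c(t+1)},\qquad \boldsymbol\xi_t=\boldsymbol\xi\Big(\sum_{n<t}\eta_n\Big),\qquad T_t(\mathbf y)=\mathbf y-\eta_t\nabla f(\mathbf y).$$

These step-sizes satisfy (C2), and $\|T_t(\boldsymbol\xi_t)-\boldsymbol\xi_{t+1}\|\le cG\eta_t^2/2$. By the contraction principle, $T_t$ is a bijection with a $(1-c\eta_t)^{-1}$-Lipschitz inverse. Moreover, $\eta_t-\eta_{t+1}=3c\eta_t\eta_{t+1}\ge\frac32c\eta_t^2$, so

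$$G\eta_{t+1}+cG\eta_t^2/2\le(1-c\eta_t)\,G\eta_t.$$

Writing $B_t$ for the closed ball with center $\boldsymbol\xi_t$ and radius $G\eta_t$, we conclude that $T_t^{-1}(B_{t+1})\subseteq B_t$. The nonempty compact sets $(T_{t-1}\circ\dots\circ T_0)^{-1}(B_t)$ are therefore nested, and share a point $\mathbf y_0$. Its orbit $\mathbf y_{t+1}=T_t(\mathbf y_t)$ satisfies $\mathbf y_t\in B_t$ for all $t$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, this orbit also accumulates at every point of the unit circle.

Finally, take $m=p=2$ and $\mathbf C=\frac12\mathbf 1\mathbf 1^T$. In orthonormal coordinates $(\mathbf y,\mathbf q)$ on $\mathcal S\oplus\mathcal S^\perp$, let $L=f(\mathbf y)+\sqrt{1+\|\mathbf q\|^2}$. Assumptions A and B hold, and (1) started at $(\mathbf y_0,\mathbf 0)$ gives $\mathbf x_t=(\mathbf y_t,\mathbf 0)$, which has no limit.
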